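# Tree Diameters and the Deterministic Minimax Optimality of Piggyback Adjoints for Majorized State Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** When a state equation is solved by a fixed point iteration, an adjoint iteration can be run alongside it and used to correct the value of a response function. Griewank and Faure showed that for linear problems with a constant preconditioner the corrected value after $k$ steps equals the uncorrected value after $2k$ steps. We ask what the corrected value is exactly when the problem is nonlinear, and whether anything better can be had in the same number of steps. Throughout, the preconditioner is constant and the adjoint starts from zero.

For analytic problems with a scalar majorant the reduced function is a sum over trees. We show that the corrected value is precisely the partial sum over the trees of diameter at most $2k$. We then consider all problems that have a given majorant in some norm, which is not disclosed in advance. On each such class, in sufficiently high dimension, the corrected value formed with the newest adjoint has exactly the smallest worst-case error among all deterministic matrix-free methods with the same number of sequential rounds. These methods may perform many forward and reverse sweeps of any order in each round. If the majorant is contractive at its fixed point, the same optimality holds for directional derivatives of all orders. It then also holds for the adjoint gradient, among methods that do not seed a full basis of design directions.

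For nonlinear majorants with contraction factor $0<\rho<1$ and a nonconstant response, it follows that $k$ rounds with adjoints are worth $2k-\log_{1/\rho}k+\mathcal O(1)$ rounds without them in the worst case. For $\rho=1$ they are worth only $(3/2+o(1))k$.

**Keywords.** fixed point iteration, piggyback differentiation, corrected estimate, reduced gradient, elementary differentials, tree diameter, majorant, minimax error.

## 1 Introduction

Suppose a state $z\in\mathbb R^l$ is tied to a design $x\in\mathbb R^n$ by an equation $F(z,x)=0$, which is solved by iterating

$$H(z,x)\equiv z-PF(z,x)$$

with a constant nonsingular preconditioner $P$. Given a scalar response $f$, we want the reduced function $\varphi(x)\equiv f(z_*(x),x)$ and its derivatives, where $z_*(x)$ is the limit of the iteration. We shift the starting point and the design of interest to the origin.

The *piggyback* iteration of Griewank and Faure [GF02, Table 3] advances the state and an adjoint row vector together:

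$$z_{k+1}=H(z_k,x),\qquad \bar v_{k+1}=\bar v_kH_z(z_k,x)+f_z(z_k,x),\qquad z_0=0,\quad \bar v_0=0. \tag{1}$$

Their Lagrange multiplier is $\bar w_k=-\bar v_kP$. After the passes $0,\dots,k$ through this loop one has the estimates

$$y_k\equiv f(z_k,x),\qquad \bar x_k\equiv f_x(z_k,x)+\bar v_kH_x(z_k,x) \tag{2}$$

of $\varphi$ and $\nabla\varphi$, and the corrected values

$$\sigma_k\equiv y_k+\bar v_k(z_{k+1}-z_k),\qquad \sigma_{k+1/2}\equiv y_k+\bar v_{k+1}(z_{k+1}-z_k). \tag{3}$$

The first is $y_k+\bar w_kF(z_k,x)$, the estimate proposed by Christianson [Chr98]. The second is the same expression with the multiplier just computed, and it needs no further evaluation. Differentiating (1) and (3) along a direction $\dot x$ gives the second order adjoint iteration and the corrected partial $\dot\sigma_k$ of [GF02, Table 4].

For linear problems one has $\sigma_k=y_{2k}$ [GF02, Proposition 3]. For nonlinear problems that paper proves a doubled R-linear rate, and it observes a close approximation of the identity on an Euler code. We determine what replaces the identity. The answer leads to a proof that the estimates (2) and (3) cannot be improved in the worst case, for any $k$.

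### Majorants

We describe classes of problems by a scalar comparison problem, as in the Kantorovich theory [OR70]. The first assumption is in force throughout.

**Assumption SM: Scalar Majorant**
The power series $g(t,s)$ and $\psi(t,s)$ have nonnegative coefficients and converge at a point $(r,s_0)$ with $r,s_0>0$. Moreover $g(0,0)>0$, and the equation $t=g(t,0)$ has a least positive solution $t_*<r$. ■

We write $g(t)$ and $\psi(t)$ when $s=0$. Since $g(t)>t$ on $[0,t_*)$, we have $\rho\equiv g'(t_*)\le1$. **Every statement about derivatives with respect to the design assumes $\rho<1$.** Running (1)–(3) on the scalar problem $(H,f)=(g,\psi)$ gives numbers that we denote by

$$t_k,\ \lambda_k,\ \hat y_k,\ \xi_k,\ \hat\sigma_j,\ \hat\varphi\qquad\text{in place of}\qquad z_k,\ \bar v_k,\ y_k,\ \bar x_k,\ \sigma_j,\ \varphi .$$

As in the contractivity assumption of [GF02], the norm $\|\cdot\|$ on the state space is arbitrary and belongs to the problem. The design space carries the Euclidean norm $|\cdot|$. Row vectors and multilinear maps carry the induced norms.

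**Assumption AM: Analytic Majorization**
On $\|z\|<r$, $|x|<s_0$ the functions $H$ and $f$ are given by their Taylor series at the origin, and for all $d,e\ge0$

$$\|\partial_z^d\partial_x^eH(0,0)\|\le\partial_t^d\partial_s^eg(0,0),\qquad \|\partial_z^d\partial_x^ef(0,0)\|\le\partial_t^d\partial_s^e\psi(0,0).\qquad ■$$

For function values much less smoothness suffices.

**Assumption KM: Kantorovich Majorization**
With $x$ frozen at $0$, the functions $H$ and $f$ are continuously differentiable on $\|z\|<r$. They satisfy $\|H(0)\|\le g(0)$, $\|H_z(0)\|\le g'(0)$, $\|f_z(0)\|\le\psi'(0)$ and

$$\|H_z(z+\delta)-H_z(z)\|\le g'(t+\tau)-g'(t),\qquad \|f_z(z+\delta)-f_z(z)\|\le\psi'(t+\tau)-\psi'(t)$$

whenever $\|z\|\le t$, $\|\delta\|\le\tau$ and $t+\tau\le t_*$. ■

Expanding the Taylor series binomially shows that **AM** implies **KM**. For quadratic $g$ and $\psi$ the last two inequalities are the usual Lipschitz conditions on the Jacobians.

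### Complexity Aspects

Exact worst-case results are available for approximating the state itself. Park and Ryu [PR22] found the optimal residual for Euclidean contractions. Jang and Ryu [JR26] showed that even complete derivative tensors do not improve on this residual, or on Picard's error bound, when both are measured relative to an unrestricted initial distance. For linear systems, Dereziński, Epperly and Meyer [DEM26] determined up to a constant factor how many products with the matrix and its transpose a randomized solver needs.

Our problem classes and information differ from theirs, and so does the target. For a response, reverse sweeps do improve the worst-case error, and we find the exact amount. Griewank and Kressner [GK05] showed that piggyback derivatives lag behind the state by factors growing like $k$ and $k^2$. We shall see that a factor $k$, in the gradient and in the corrected value, is forced by the problem class. We know of no earlier exact minimax result for responses or reduced derivatives of nonlinear state equations computed from forward and reverse sweeps.

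### Preview of Contents

Section 2 proves that $\sigma_j$ is the sum over the trees of diameter at most $2j$. Section 3 bounds the errors by those of the scalar problem. In Section 4 we construct two problems whose reduced functions consist only of the omitted trees, with opposite signs. A deterministic matrix-free method cannot tell them apart in time, which makes the bounds of Section 3 the exact minimax errors. Section 5 gives their asymptotics, Section 6 two examples, and Section 7 a summary.

## 2 Tree Expansions and the Doubling Identity

A *tree* $T$ is a finite tree, taken up to isomorphism, with one distinguished *response vertex* $\circ$. The children of a vertex are its neighbours farther from $\circ$. Distances count edges. The eccentricity $\operatorname{ecc}(\alpha)$ is the largest distance from the vertex $\alpha$, and $\operatorname{diam}T$ is the largest eccentricity.

Cutting an edge leaves two *branches*: an *adjoint* branch, which contains $\circ$, and a *direct* one. The endpoint of the cut edge in a branch is its *top*. The *height* of a branch is one plus the largest distance from its top. The branches *at* $\alpha$ are those separated from $\alpha$ by cutting one of its edges. Thus $\operatorname{ecc}(\alpha)$ is the largest height of a branch at $\alpha$, or $0$ if there is none.

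We assign values as for the elementary differentials of Runge–Kutta theory [But72]. A vertex with $d$ children carries the $d$-linear map $\partial_z^dH(0,x)$, except that $\circ$ carries $\partial_z^df(0,x)$. Each map is applied to the results of the children. This gives a number for a tree and a column vector for a direct branch. For an adjoint branch the argument belonging to the cut edge stays open, which gives a row vector. We divide by the number of automorphisms and write $\langle T\rangle$, $\langle B\rangle$, $\langle C\rangle$ for trees, direct branches and adjoint branches. A hat marks the same quantity for the scalar problem.

**Lemma 1 (Expansion of the Iterates)**
*Under Assumption **AM** we have, at $x=0$ and for all small $x$ if $\rho<1$,*

$$z_k=\sum_{\operatorname{ht}B\le k}\langle B\rangle,\qquad \bar v_k=\sum_{\operatorname{ht}C\le k}\langle C\rangle,\qquad y_k=\sum_{\operatorname{ecc}(\circ)\le k}\langle T\rangle,\qquad \varphi=\sum_T\langle T\rangle. \tag{4}$$

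*The sums converge absolutely. If $\rho<1$ they may be differentiated termwise with respect to $x$.*

**Proof** Insert the sums for $z_k$ and $\bar v_k$ into the Taylor series of $H(z_k)$, $f(z_k)$, $f_z(z_k)$ or $\bar v_kH_z(z_k)$. Each resulting term attaches a multiset of direct branches to one new vertex, together with one adjoint branch in the last case. A multiset with multiplicities $m_1,m_2,\dots$ receives the factor $1/(m_1!\,m_2!\cdots)$. So every new object occurs once and is divided by its number of automorphisms. This proves the first three formulas by induction, subject to convergence.

Choose $s\in[0,s_0)$ and $\tau<r$ with $g(\tau,s)\le\tau$. We may always take $s=0$ and $\tau=t_*$. If $\rho<1$ we may take $\tau$ slightly above $t_*$ and $s>0$. For the scalar problem all terms are nonnegative, so the rearrangements are valid. Also $t_k(s)\le\tau$ for all $k$. Hence the sums over all direct branches and over all trees are at most $\tau$ and $\psi(\tau,s)$.

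By **AM**, every term of the given problem is a power series in $x$ that is majorized by its scalar counterpart. This justifies the rearrangements, the limit $k\to\infty$ and the termwise differentiation. ■

By the product rule $\nabla\langle T\rangle=\sum_{\alpha\in T}\nabla_\alpha\langle T\rangle$, where $\nabla_\alpha$ differentiates only the map carried by $\alpha$ with respect to $x$.

**Proposition 1 (Nonlinear Doubling Identity)**
*Under the assumptions of Lemma 1 we have, for $j=0,\frac12,1,\frac32,\dots$ and $k=0,1,2,\dots$,*

$$\sigma_j=\sum_{\operatorname{diam}T\le2j}\langle T\rangle,\qquad\qquad \bar x_k=\sum_T\ \sum_{\operatorname{ecc}(\alpha)\le k}\nabla_\alpha\langle T\rangle. \tag{5}$$

**Proof** Let $V_k(T)$ be the set of vertices of eccentricity at most $k$, and write

$$\sigma_k=\big[f(z_k)+\bar v_kH(z_k)\big]-\bar v_kz_k .$$

Expand the bracket as in Lemma 1. Its terms correspond to the pairs $(T,\alpha)$ in which all branches at $\alpha$ have height at most $k$. The summand $f(z_k)$ supplies $\alpha=\circ$, and the other summand supplies $\alpha\ne\circ$. Each pair is divided by the number of automorphisms of $T$ that fix $\alpha$. By the orbit formula the bracket is therefore $\sum_T\#V_k(T)\,\langle T\rangle$. The same expansion with $f_x,H_x$ in place of $f,H$ gives the formula for $\bar x_k$.

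In the same way, $\bar v_kz_k$ counts $\langle T\rangle$ once for every edge whose two branches both have height at most $k$. These are exactly the edges with both endpoints in $V_k(T)$. Indeed, if both heights are at most $k$, every vertex is within distance $k$ of either endpoint. Conversely, each of the two branches is a branch at one of the endpoints.

The coefficient of $\langle T\rangle$ in $\sigma_k$ is thus the number of vertices minus the number of edges of the graph induced on $V_k(T)$. Now $V_k(T)$ is the intersection of the balls of radius $k$ around all vertices, so it is either empty or a subtree. The coefficient is accordingly $0$ or $1$. The least eccentricity in a tree is $\lceil\operatorname{diam}T/2\rceil$, attained in the middle of a longest path. Hence the coefficient is $1$ exactly when $\operatorname{diam}T\le2k$.

Finally,

$$\sigma_{k+1/2}-\sigma_k=(\bar v_{k+1}-\bar v_k)(z_{k+1}-z_k) \tag{6}$$

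counts $\langle T\rangle$ once for every edge whose two branches both have height exactly $k+1$. Such an edge exists if and only if $\operatorname{diam}T=2k+1$. It is then the middle edge of every longest path, and so it is unique. ■

Counting vertices against edges goes back to Otter [Ott48], and the passage from heights to diameters to Riordan [Rio60]. There is also a scalar counterpart in continuous time. The formula of Duquesne and Wang for the diameter of a Lévy tree [DW15, Theorem 1.1] can be read as the correction (3) for the differential equation that governs its height. The point of Proposition 1 is that the adjoint iteration carries out this count by itself, in any dimension, although all its early steps use inaccurate states.

**Corollary 1 (Defect of the Linear Identity)**
*Under the assumptions of Lemma 1,*

$$y_{2k}-\sigma_k=\sum_{\operatorname{ecc}(\circ)\le2k<\operatorname{diam}T}\langle T\rangle .$$

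*If all Taylor coefficients of $H$ and $f$ are nonnegative, then at $x=0$ the $\sigma_j$ are nondecreasing and $y_k\le\sigma_k\le y_{2k}\le\varphi$.*

**Proof** Compare (4) and (5), using $\operatorname{ecc}(\circ)\le\operatorname{diam}T\le2\operatorname{ecc}(\circ)$. ■

If $H$ and $f$ are affine in $z$, only paths with $\circ$ at one end contribute. For them $\operatorname{ecc}(\circ)=\operatorname{diam}T$, and we recover $\sigma_k=y_{2k}$.

Formula (5) also shows why piggyback Hessians, such as those in [GF02, Table 6], need not be symmetric. Each term of the derivative of $\bar x_k$ has two differentiated vertices, and the eccentricity of only one of them is restricted.

## 3 Error Bounds from the Scalar Problem

Fix a unit vector $\dot x\in\mathbb R^n$. Let $\partial^\nu$ denote the $\nu$-th derivative at the origin, taken along $\dot x$ for the given problem and with respect to $s$ for the scalar one.

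**Proposition 2 (Majorized Errors)**
*Under Assumption **AM** we have, for all $\nu\ge0$,*

$$|\partial^\nu(\varphi-\sigma_{k+1/2})|\le\partial^\nu(\hat\varphi-\hat\sigma_{k+1/2}), \tag{7}$$

$$|\nabla\varphi(0)-\bar x_k|\le\hat\varphi'(0)-\xi_k, \tag{8}$$

$$|\partial^\nu(\varphi-y_k)|\le\partial^\nu(\hat\varphi-\hat y_k). \tag{9}$$

*For $\nu=0$ the bounds (7) and (9) hold under Assumption **KM** alone.*

**Proof** By (4) and (5), each error is the sum of the omitted terms. Each of these is bounded by its scalar counterpart, which proves the first assertion.

Now assume only **KM**. Put $\Delta_k=z_{k+1}-z_k$, $z^\theta=z_k+\theta\Delta_k$ and

$$R_k(\theta)\equiv f_z(z^\theta)-f_z(z_k)+\bar v_k\big[H_z(z^\theta)-H_z(z_k)\big]+(\bar v_{k+1}-\bar v_k)H_z(z^\theta).$$

By (1) this equals $f_z(z^\theta)+\bar v_{k+1}H_z(z^\theta)-\bar v_{k+1}$. Therefore

$$\begin{aligned}
\Delta_{k+1}&=\int_0^1H_z(z^\theta)\Delta_k\,d\theta, &\qquad \bar v_{k+2}-\bar v_{k+1}&=R_k(1),\\
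y_{k+1}-y_k&=\int_0^1f_z(z^\theta)\Delta_k\,d\theta, & \sigma_{k+1}-\sigma_{k+1/2}&=\int_0^1R_k(\theta)\Delta_k\,d\theta .
\end{aligned}$$

Suppose that $\|\Delta_i\|\le t_{i+1}-t_i$ and $\|\bar v_{i+1}-\bar v_i\|\le\lambda_{i+1}-\lambda_i$ for $i\le k$, which is true for $k=0$. By **KM**, every factor and every difference of Jacobians in $R_k(\theta)$, in the four identities and in (6) is then bounded by its scalar counterpart. So the induction continues, and all increments of $y_k$ and $\sigma_j$ are bounded by those of $\hat y_k$ and $\hat\sigma_j$.

In particular $z_k$ converges and $y_k\to\varphi$. Since $g'\le1$ on $[0,t_*]$, we have $\lambda_k\le k\psi'(t_*)$, and the summable sequence $t_{k+1}-t_k$ is nonincreasing. Hence

$$|\sigma_k-y_k|\le\lambda_k(t_{k+1}-t_k)\to0 .$$

Thus $\sigma_k\to\varphi$, and likewise $\hat\sigma_k\to\hat\varphi$. Summing the increments completes the proof. ■

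## 4 Matrix-Free Methods and their Minimax Errors

A *method with $K$ rounds* knows $g$ and $\psi$. In round $j=1,\dots,K$ it names subspaces $S_j\subset\mathbb R^l$ and $D_j\subset\mathbb R^n$. They contain the subspaces named before, and they are arbitrary deterministic functions of the earlier answers. For all $z,\bar v^T\in S_j$ and $x\in D_j$ with $(z,x)$ in the domain, the method is told $\|z\|$ and

$$H,\quad f\qquad\text{(forward sweeps)},\qquad\qquad \bar vH_z,\quad \bar vH_x,\quad f_z,\quad f_x\qquad\text{(reverse sweeps)}, \tag{10}$$

evaluated at $(z,x)$. Its output is any function of the answers. We call the method *matrix-free* if always

$$\dim S_K\le l-2K. \tag{11}$$

Differentiating (10) within the subspaces yields tangents and adjoints of every order. So a round may contain any number of sweeps, provided that their arguments are chosen before the round begins. Condition (11) expresses the premise of [GF02] that the Jacobian cannot be formed. The model covers two-phase adjoints and block, Krylov, quasi-Newton and extrapolation schemes built from such sweeps. It does not cover the use of further structure, such as a known sparsity pattern.

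The piggyback iteration, differentiated $\nu$ times, produces (2) and (3) in $K=k+1$ rounds. It needs $\dim S_K\le2k(\nu+1)$, so it is matrix-free whenever $l\ge2K(\nu+2)$. For $\nu=0$ it uses one forward and one reverse sweep per round, and $D_K=\{0\}$.

### Multilinear Maps that Recognize the Diameter

Let $X=\mathbb R^{2K}$, with the Cartesian basis vectors named $p_1,\dots,p_K,q_1,\dots,q_K$. The index of a basis vector is its *level*. Let $Z_j$ be the span of the basis vectors of level at most $j$, with $Z_0=\{0\}$. We use the norm

$$\Big\|\sum a_ip_i+\sum b_iq_i\Big\|_X\equiv\sum_{i<K}|a_i|+\max\big(|a_K|,|b_1|,\dots,|b_K|\big).$$

Call $p_1,\dots,p_{K-1}$ *short* and the other basis vectors *tall*. For a sign $\epsilon=\pm1$ and every $d\ge0$, Table 1 defines symmetric $d$-linear maps $M_d:X^d\to X$ and $L_d:X^d\to\mathbb R$ by their values on basis vectors. In the table, $i$ is the largest level of a short argument, or $0$ if there is none.

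**Table 1: The maps $M_d$ and $L_d$**

| Tall arguments | $M_d$ | $L_d$ |
|---|---|---|
| none | $p_{i+1}$ | $0$ |
| one, namely $p_K$ | $p_K+\epsilon q_K$ | $0$ |
| one, namely $q_j$ | sum of the $q_h$ with $1\le h<K$ and $\max(h,i)=j-1$ | $1$ if $i=j-1$, else $0$ |
| several, all equal to $p_K$ | $p_K+\epsilon(q_1+\dots+q_K)$ | $\epsilon$ |
| several, not all equal to $p_K$ | $0$ | $0$ |

Let $[T]$ be the number obtained by placing $L_d$ at the response vertex of $T$ and $M_d$ at the other vertices, without dividing by automorphisms. Define $[B]\in X$ likewise for direct branches. We write $u^d$ for $d$ arguments equal to $u$.

**Lemma 2 (Properties of the Maps)**

*(a) All $M_d$ and $L_d$ have norm at most $1$.*

*(b) $[T]=\epsilon$ if $\operatorname{diam}T\ge2K$, and $[T]=0$ otherwise.*

*(c) If the map at one vertex $\alpha$ is replaced by $M_{d+1}$ or $L_{d+1}$ with the additional argument $p_K$, the result is $\epsilon$ if $\operatorname{ecc}(\alpha)\ge K$, and $0$ otherwise.*

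*(d) Let $1\le j\le K$ and $u,v\in Z_{j-1}$. The vector $M_d[u^d]$ and the transposes of the rows $v^TM_{d+1}[u^d,\cdot\,]$ and $L_{d+1}[u^d,\cdot\,]$ lie in $Z_j$. They and $L_d[u^d]$ do not depend on $\epsilon$. Moreover*

$$v^TM_{d+1}[u^d,p_K]=0=L_{d+1}[u^d,p_K]. \tag{12}$$

**Proof** (a) The unit ball of $X$ is the convex hull of the short vectors, their negatives, and the cube

$$Q=\Big\{ap_K+\sum b_jq_j:\ |a|,|b_j|\le1\Big\}.$$

It therefore suffices to take arguments that are short or lie in $Q$. If none lies in $Q$, the values are $p_{i+1}$ and $0$. If exactly one does, with coordinates $(a,b)$, then

$$M_d=a(p_K+\epsilon q_K)+\sum_{1\le h<K}b_{\max(h,i)+1}\,q_h,\qquad L_d=b_{i+1}. \tag{13}$$

If several do, the values are those of the fourth row, multiplied by the product of the $p_K$-coordinates. In all cases the norm is at most $1$.

(b) Let $B$ be a direct branch and $0\le h\le K$. Attach a path of $h$ new vertices to the top of $B$. Put $\chi_h(B)=1$ if the resulting graph has diameter at least $2K$, and $\chi_h(B)=0$ otherwise. Call a branch tall if its height is at least $K$. Among the child branches of the top, let $i$ be the largest height of those that are not tall, or $0$ if there are none. There are three cases.

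* No child branch is tall. Then all vertices are within distance $K-1$ of the top, except possibly the end of the new path, which is within distance $K$. Hence $\chi_h(B)=0$ for all $h$.
* Several child branches are tall. Then $\chi_h(B)=1$ for all $h$.
* Exactly one child branch $B'$ is tall. Then $\chi_K(B)=1$. For $h<K$, the part of the graph outside $B'$ is a branch of height $\max(h,i)+1\le K$. Its own diameter is at most $2K-2$, so only its height matters. Hence $\chi_h(B)=\chi_{\max(h,i)+1}(B')$.

These are the three cases of the proof of (a). By induction on the height they give

$$[B]=p_{\operatorname{ht}B}\quad\text{if }\operatorname{ht}B<K,\qquad\qquad [B]=p_K+\epsilon\sum_{h=1}^K\chi_h(B)\,q_h\quad\text{otherwise}.$$

The same three cases with $h=0$, applied at the response vertex, give $[T]=\epsilon\chi_0(T)$.

(c) A direct branch that is a path of $K$ vertices, with its top at one end, has the value $p_K$. So the additional argument amounts to attaching this path to $\alpha$. If $\operatorname{ecc}(\alpha)\ge K$ in $T$, the enlarged tree has diameter at least $2K$. Otherwise all its vertices but one are within distance $K-1$ of $\alpha$, and its diameter is at most $2K-1$. Now apply (b).

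(d) For each nonzero tensor entry in Table 1, list the levels of its arguments and, in the case of $M_d$, of its output. Inspection of the rows shows two facts.

* Either the list consists of the single level $1$, or its two largest levels differ by at most one.
* If the entry involves $\epsilon$ or has $p_K$ as an argument, then the level $K$ occurs at least twice.

In the expressions of (d), all slots but at most one are restricted to levels at most $j-1<K$. By the first fact, only levels at most $j$ contribute in the remaining slot. By the second, no entry involving $\epsilon$ or an argument $p_K$ contributes. ■

### The Lower Bound

We hide these maps in $\mathbb R^l$ by the resisting oracle technique of Nemirovsky and Yudin [NY83]. Property (d) plays the role of the zero-chain property in [CDHS20].

**Proposition 3 (Exact Minimax Errors)**
*Let $k\ge0$ and $K=k+1$, and consider any deterministic matrix-free method with $K$ rounds.*

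*(i) If it estimates $\partial^\nu\varphi$, its error on some problem satisfying **AM** is at least $\partial^\nu(\hat\varphi-\hat\sigma_{k+1/2})$.*

*(ii) If it estimates $\nabla\varphi(0)$ and always has $D_K\ne\mathbb R^n$, its error on some such problem is at least $\hat\varphi'(0)-\xi_k$.*

*(iii) If it estimates $\partial^\nu\varphi$ without reverse sweeps, its error on some such problem is at least $\partial^\nu(\hat\varphi-\hat y_k)$.*

*Hence for $l\ge2K(\nu+2)$, with $\nu=0$ in (ii), the estimates $\partial^\nu\sigma_{k+1/2}$, $\bar x_k$ and $\partial^\nu y_k$ are minimax optimal in the respective senses, and (7)–(9) are the minimax errors. For $\nu=0$, the conclusions of (i) and (iii) also hold on the class **KM**, and they allow $\rho=1$.*

**Proof** Write $g=\sum_dg_d(s)t^d$ and $\psi=\sum_d\psi_d(s)t^d$. We define an iteration map $G$ and a response $\Psi$ for $u\in X$ and $s\in\mathbb R$. In case (i) let

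$$G=\sum_dg_d(s)M_d[u^d],\qquad \Psi=\sum_d\psi_d(s)L_d[u^d].$$

In case (ii) let

$$\begin{aligned}
G&=\sum_d\Big(g_d(0)M_d[u^d]+s\,g_d'(0)M_{d+1}[u^d,p_K]\Big),\\
\Psi&=\sum_d\Big(\psi_d(0)L_d[u^d]+s\,\psi_d'(0)L_{d+1}[u^d,p_K]\Big).
\end{aligned}$$

In case (iii) take $G$ from (i) and $\Psi=\sum_d\psi_d(s)L_{d+1}[u^d,p_K]$.

For a matrix $U\in\mathbb R^{l\times2K}$ with orthonormal columns and a unit vector $\omega\in\mathbb R^n$, put

$$H(z,x)=UG(U^Tz,\omega^Tx),\qquad f(z,x)=\Psi(U^Tz,\omega^Tx),\qquad \|z\|=\|U^Tz\|_X+|z-UU^Tz|.$$

Then $\|Uu\|=\|u\|_X$ and $\|U^Tz\|_X\le\|z\|$. By Lemma 2(a) this problem satisfies **AM**, and hence **KM**. In cases (i) and (iii) we take $\omega=\dot x$.

Every term of its tree expansion is the corresponding scalar term multiplied by one of the numbers in Lemma 2(b) or (c). Applying (4) and (5) to the scalar problem, we obtain in the three cases

$$\begin{aligned}
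\varphi(s\dot x)&=\epsilon\sum_{\operatorname{diam}T\ge2k+2}\widehat{\langle T\rangle}(s)=\epsilon\,(\hat\varphi-\hat\sigma_{k+1/2})(s),\\
\nabla\varphi(0)&=\epsilon\sum_T\sum_{\operatorname{ecc}(\alpha)>k}\nabla_\alpha\widehat{\langle T\rangle}(0)\;\omega^T=\epsilon\,\big(\hat\varphi'(0)-\xi_k\big)\,\omega^T,\\
\varphi(s\dot x)&=\epsilon\sum_{\operatorname{ecc}(\circ)>k}\widehat{\langle T\rangle}(s)=\epsilon\,(\hat\varphi-\hat y_k)(s).
\end{aligned}$$

The targets for $\epsilon=1$ and $\epsilon=-1$ are thus twice the asserted bound apart. It remains to choose $U$, and in case (ii) also $\omega$, so that the method receives the same answers for both signs.

Once $S_j$ has been named, choose the two columns of $U$ of level $j$ orthogonal to $S_j$ and to all earlier columns. This is possible by (11). The later columns will be orthogonal to $S_j$ as well, because the subspaces are nested. Hence $U^TS_j\subset Z_{j-1}$, and on $S_j$ both $U^Tz$ and $\|z\|$ depend only on the columns of level below $j$.

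In case (i), Lemma 2(d) now shows that all answers (10) in round $j$ are determined by the columns already chosen and do not depend on $\epsilon$. In case (iii) the same holds for $H$, while $f$ vanishes on $S_j$ by (12).

In case (ii) we choose $\omega$ orthogonal to $D_K$ after the last round. Then $s=0$ in all queries. The answers $H$, $f$, $\bar vH_z$ and $f_z$ are those of case (i) at $s=0$. The answers $\bar vH_x$ and $f_x$ vanish by (12), so the postponed choice of $\omega$ affects no answer.

In every case the method therefore returns the same output for both signs. For one of them its error is at least the asserted bound. Proposition 2 gives the matching upper bounds. ■

The optimal estimates use neither the majorant nor the norm, so one iteration is optimal for all classes at once. Parts (i) and (ii) also exhibit a sharp threshold. Seeding up to $n-1$ design directions does not improve the worst-case error of $\bar x_k$ at all. Seeding all $n$ gives $\nabla\sigma_{k+1/2}$, which has the doubled accuracy (7). In this sense the factor $n$ listed for a doubly accurate reduced gradient in [GF02, Table 1] is necessary.

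## 5 The Time-Lag and the Value of Adjoints

Let

$$E_k\equiv\hat\varphi(0)-\hat\sigma_{k+1/2}(0),\qquad E_k^{\rm fwd}\equiv\hat\varphi(0)-\hat y_k(0)$$

be the minimax errors for the reduced function with and without reverse sweeps. Let $N(k)$ be the least $j$ with $E_j^{\rm fwd}\le E_k$. Then $k+1$ rounds with adjoints are worth $N(k)+1$ rounds without them. For affine majorants with positive slopes, (4) and (5) give $N(k)=2k+1$.

**Proposition 4 (Asymptotic Minimax Errors)**
*Assume $\psi'(t_*)>0$.*

*(a) Let $0<\rho<1$, and suppose that $g(t)$ and $\psi(t)$ are not both affine. Put*

$$\lambda_*=\frac{\psi'(t_*)}{1-\rho},\qquad \kappa=\psi''(t_*)+\lambda_*g''(t_*)>0,\qquad c=\lim_{k\to\infty}\frac{t_*-t_k}{\rho^k}>0 .$$

*Then*

$$E_k=\big[(1-\rho)\kappa c^2\,k+\mathcal O(1)\big]\rho^{2k},\qquad \hat\varphi'(0)-\xi_k=\big[\kappa c\,g_s(t_*,0)\,k+\mathcal O(1)\big]\rho^{k-1},$$

*and $N(k)=2k-\log_{1/\rho}k+\mathcal O(1)$.*

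*(b) If $\rho=1$, then*

$$E_k^{\rm fwd}\sim\frac{2\psi'(t_*)}{g''(t_*)\,k},\qquad E_k\sim\tfrac23E_k^{\rm fwd},\qquad N(k)\sim\tfrac32k .$$

**Proof** Put $e_k=t_*-t_k$, which is positive and tends to zero. In both cases

$$E_k^{\rm fwd}=\psi'(t_*)e_k+\mathcal O(e_k^2),\qquad E_k=E_k^{\rm fwd}-\lambda_{k+1}(e_k-e_{k+1}). \tag{14}$$

(a) We have $e_{k+1}=\rho e_k(1+\mathcal O(e_k))$. Hence the limit $c$ exists and is positive, and $e_k=c\rho^k(1+\mathcal O(\rho^k))$. Subtracting the adjoint recurrence from $\lambda_*=\lambda_*\rho+\psi'(t_*)$ gives

$$\lambda_*-\lambda_{k+1}=g'(t_k)(\lambda_*-\lambda_k)+\kappa e_k+\mathcal O(e_k^2).$$

The ratios $\eta_k=(\lambda_*-\lambda_k)/e_k$ therefore satisfy

$$\eta_{k+1}=\big(1+\mathcal O(\rho^k)\big)\eta_k+\kappa/\rho+\mathcal O(\rho^k).$$

This implies first $\eta_k=\mathcal O(k)$ and then $\eta_k=\kappa k/\rho+\mathcal O(1)$. By (14) and (2),

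$$E_k=(1-\rho)e_k(\lambda_*-\lambda_{k+1})+\mathcal O(e_k^2),\qquad \hat\varphi'(0)-\xi_k=(\lambda_*-\lambda_k)g_s(t_*,0)+\mathcal O(e_k).$$

Substituting for $\eta_k$ gives the two expansions. Comparing $E_k$ with $E_j^{\rm fwd}\sim\psi'(t_*)c\rho^j$ gives $N(k)$.

(b) Here $\gamma\equiv g''(t_*)/2>0$, since otherwise $g(t)=g(0)+t$ would have no fixed point. From $e_{k+1}=e_k-\gamma e_k^2+\mathcal O(e_k^3)$ we get $1/e_{k+1}-1/e_k\to\gamma$. Consequently

$$e_k\sim\frac1{\gamma k},\qquad e_k-e_{k+1}\sim\frac{e_k}k,\qquad g'(t_k)=1-\frac{2+o(1)}k .$$

Since $\lambda_k\le k\psi'(t_*)$, it follows that

$$(k+1)^2\lambda_{k+1}-k^2\lambda_k=o(k)\,\lambda_k+(k+1)^2\psi'(t_k)\sim k^2\psi'(t_*).$$

Summation gives $\lambda_k\sim k\psi'(t_*)/3$. So the correction in (14) removes asymptotically one third of $E_k^{\rm fwd}$, and the assertions follow. ■

Part (b) concerns a majorant with a fold. The minimax errors are unchanged if only problems with $\|H_z(z_*)\|<1$ are admitted. To see this, apply Proposition 3 to $\theta g$ and let $\theta\uparrow1$; the sums over the omitted trees converge monotonically.

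The factor $3/2$ agrees with a classical fact about large random trees. Their expected diameter is asymptotically $4/3$ times their expected height [Sze83], and $2k$ divided by $4/3$ is $3k/2$.

## 6 Two Examples

### The Chord Method at the Kantorovich Limit

Take $g=(1+t^2)/2$ and $\psi=t$, so that $t_*=\rho=1$. The class **KM** then describes the chord method $P=F_z(0)^{-1}$ with a first step of length at most $1/2$, Lipschitz constant $1$, and an affine response with $\|f_z\|\le1$. Table 2 lists the minimax errors for the first few $k$.

**Table 2: Minimax errors after $k+1$ rounds**

| $k$ | $\lambda_{k+1}$ | $E_k^{\rm fwd}$ | $E_k$ | $E_k/E_k^{\rm fwd}$ |
|---|---|---|---|---|
| 0 | $1$ | $1$ | $1/2$ | $0.500$ |
| 1 | $3/2$ | $1/2$ | $5/16$ | $0.625$ |
| 2 | $31/16$ | $3/8$ | $489/2048$ | $0.637$ |
| $k\to\infty$ | $\sim k/3$ | $\sim2/k$ | $\sim4/(3k)$ | $\to2/3$ |

Proposition 1 can be checked by hand here. The contributing trees consist of $\circ$ attached to the root of a full binary tree, and each plane binary tree with $m$ vertices has weight $2^{-m}$. For $m=1,3,5,7,9$ there are $1,1,2,5,2$ such trees with $\operatorname{diam}T\le4$, and there are no larger ones. Indeed

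$$\frac12+\frac18+\frac2{32}+\frac5{128}+\frac2{512}=\frac{187}{256}=\frac58+\frac32\cdot\frac9{128}=t_2+\lambda_2(t_3-t_2)=\hat\sigma_2 .$$

### A Known Euclidean Norm

The proof of Proposition 3 uses the freedom to choose the norm, but the time-lag does not depend on that freedom. Take $g=1+\rho t$ with $0<\rho<1$ and $\psi=t^2/2$, so that $E_k\sim k\rho^{2k}/(1-\rho)$. For $u=\sum a_jp_j+\sum b_jq_j\in X$ put

$$G(u)=p_1+\rho Au,\qquad \Psi(u)=\sum_{j=1}^{K-1}a_jb_{j+1},$$

where $Ap_j=p_{j+1}$ and $Aq_{j+1}=q_j$ for $j<K$, while $Ap_K=\epsilon q_K$ and $Aq_1=0$.

This problem satisfies **AM** in the Euclidean norm. Its fixed point has $a_j=\rho^{j-1}$ and $b_j=\epsilon\rho^{2K-j}$, so its reduced function equals $\epsilon k\rho^{2k}$. Its tensor entries have the two properties used in the proof of Lemma 2(d), so it can be hidden as in Proposition 3. Hence every deterministic matrix-free method with $k+1$ rounds has worst-case error at least $k\rho^{2k}$ on this class, even if the norm is known to be Euclidean.

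## 7 Summary and Conclusion

For analytically majorized problems and a constant preconditioner, the state iteration sums the trees of the reduced function by their height above the response vertex. The adjoint correction sums the same trees by their diameter. In the linear case the two measures coincide, which is the identity $\sigma_k=y_{2k}$ of [GF02].

The trees omitted by $\sigma_{k+1/2}$ can all be concealed at once for $k+1$ rounds. This makes the piggyback estimates exactly minimax optimal among deterministic matrix-free methods on every class **AM**, and for function values on every class **KM**. Griewank and Faure left open when derivatives should be carried along with the state. If cost is measured in sequential rounds and accuracy in the worst case over such a class, carrying them from the first step is optimal.

Our lower bounds count rounds rather than total work, and they do not cover randomized methods. The exact minimax errors for a norm that is fixed and known in advance also remain open.
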